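# Leverage Score Sampling Is Minimax Optimal among All Arithmetic Algorithms for Multi-dimensional Streaming Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling is a common way to keep up with a fast multi-dimensional data stream. Its known optimality properties compare samplers at equal sampling rates, and do not say whether another use of the same computing budget would do better. We answer this question for all algorithms built from arithmetic operations and comparisons. For a linear system with $p$ covariates and $K$ responses, we determine the best worst-case performance attainable with $c$ operations per time point in three tasks: sample selection, real-time forecasting and one-pass estimation. In each task, leverage score sampling on a subset of the coordinates is optimal. The first two characterizations are tight up to constants. They show that D-optimal selection needs order $p^2$ operations per time point, and that explaining any fixed share of the predictable variance needs order $pK$. The third is a trade-off among time, memory and statistical efficiency that is tight in the exponent. The lower bounds use no hardness conjecture, and they hold with known covariance matrices and unlimited precomputation. They follow from a reduction theorem: on a sufficiently collinear stream, every fast algorithm behaves like a sampling design.

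**Keywords:** Streaming data; sampling design; D-optimality; statistical and computational trade-off; algebraic complexity.

## 1. Introduction

Sensor networks often deliver measurements faster than their processors can analyze them. A standard remedy is to work with a small selected part of the stream. Xie, Bai and Ma (2023) developed this approach for stationary linear systems, extending Xie et al. (2019). They proved that leverage score sampling (LSS) is D-optimal among the samplers that look only at the current covariate and have a given sampling rate.

The actual constraint, however, is on operations and memory. The same budget could be spent on sketching, stochastic gradient steps, quantization, or a method not yet invented. Selection also has a cost of its own.

**Example (a network of power meters).** Suppose that $K$ load series are regressed on a few of their lags, so that $p$ is a small multiple of $K$. A recursive least squares update costs order $K^2$ operations, and so does one leverage score. If the processor performs only $K^{3/2}$ operations per time point, it can afford neither at every step. We would like to know the best that it can do.

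Work on optimal subsampling compares procedures within specified families (Pronzato, 2006; Ma, Mahoney and Yu, 2015; Wang, Yang and Stufken, 2019). So do the risk and computation frontiers of Sussman, Volfovsky and Airoldi (2015), and the lower bounds for sketches of Pilanci and Wainwright (2016) and Cheng et al. (2019). Jiang, Peng and Weinstein (2023) give quadratic lower bounds for dynamic least squares and approximate online matrix-vector products. Those concern adversarial inputs and rest on the online matrix-vector conjecture.

Unconditional results are known for *exact* algebraic problems. Winograd (1970) showed that multiplying a vector by a generic $K\times p$ matrix takes order $pK$ operations even after preprocessing. Bürgisser, Karpinski and Lickteig (1991) and Andrews (2022) relate other exact problems to matrix multiplication. These results do not apply directly to a statistical procedure, which need only be roughly right, with moderate probability.

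The objective of this paper is to find the optimal trade-off over all algorithms. Let $\Lambda(q)$ be the share of covariate variance carried by the fraction $q$ of time points with the largest scale. It equals $q$ for Gaussian covariates and is larger for heavy tails. Let $\tau(b)$ be the exponent of multiplying a $K\times K^b$ matrix by a $K^b\times K$ matrix. With $c$ operations per time point, the best worst-case performance is as follows.

| Task | Criterion | Optimal value | Tight up to |
|---|---|---|---|
| Selection, Gaussian covariates | Gain in log-determinant over Bernoulli sampling | $\min(c,p^2)^{1/4}$ | constants depending on the rate |
| Real-time forecasting | Share of predictable variance explained | $\Lambda(c/(pK))$ | absolute constants |
| Estimation with memory $O(K^{1+b})$, $p\asymp K$ | Efficiency relative to full least squares | $\Lambda(c/K^{\tau(b)-b})$ | $O(K^\eta)$, any $\eta>0$ |

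A version of LSS attains each value. The processor in the example can estimate the coefficients with full efficiency. In the worst case, however, its real-time forecasts explain a share of only order $K^{-1/2}$ of the predictable variance of a Gaussian stream.

The article is organized as follows. Section 2 states the model. Section 3 defines the class of algorithms and gives the three optimality theorems. Section 4 presents the reduction behind the lower bounds and discusses their scope. Section 5 concludes. All proofs are in the Supplementary Material.

## 2. Model Assumptions

A prime denotes transposition. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

We use the centered linear system of Xie, Bai and Ma (2023),
$$
y_t=B'x_t+e_t,\qquad x_t\in\mathbb R^p,\quad y_t\in\mathbb R^K,\quad p\ge\max(K,2).
$$
The process $(x_t,e_t)$ is stationary and ergodic. With $\mathcal F_t=\sigma(x_s,e_{s-1}:s\le t)$, we assume $E[e_t\mid\mathcal F_t]=0$ and $E[e_te_t'\mid\mathcal F_t]=\Omega$, where $\Omega$ is non-singular. The covariates may contain lagged responses.

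The marginal law of $x_t$ is that of $R\,\Sigma^{1/2}g$. Here $\Sigma$ is positive definite, $g\sim N(0,I_p)$, and $R>0$ is independent of $g$ with $ER^2=1$. These elliptical laws include the Gaussian and Student families. The law of $R$ is fixed and known.

We call the stream *independent* if the $x_t$ are i.i.d. and the $e_t$ are i.i.d. normal and independent of them. Our upper bounds hold for every stream in the model, and our lower bounds hold already for independent streams. When $R\equiv1$, an independent stream can also be written as a stable Gaussian vector autoregression with state $(x_{t+1},y_t)$.

Define
$$
\Lambda(q)=\sup\{E[R^2s]:\ s\text{ is a random variable in }[0,1],\ Es\le q\}.
$$
The supremum is attained by selecting the largest values of $R$, with ties randomized. The function $\Lambda$ is continuous, non-decreasing and concave. It satisfies $\Lambda(0)=0$, $\Lambda(q)\ge q$ on $[0,1]$, and $\Lambda(q)=1$ for $q\ge1$. In particular, $\Lambda(aq)\le a\Lambda(q)$ for $a\ge1$. For Student covariates with $\nu>2$ degrees of freedom, $\Lambda(q)\asymp q^{1-2/\nu}$ on $(0,1]$.

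## 3. Optimal Online Sampling under a Computational Budget

### 3.1 A Class of Online Algorithms

We use algebraic computation trees (Bürgisser, Clausen and Shokrollahi, 1997).

**Definition 3.1.** An *algorithm* is a rooted tree. Each internal node holds one of the following instructions:

- read an entry of the input;
- create a real constant;
- apply one of $+,-,\times,\div$ to two earlier values;
- branch three ways on the sign of an earlier value.

Each leaf names some earlier values as the output. No entry is read twice on a path. For Lebesgue-almost every input, the algorithm reaches a leaf without dividing by zero.

The *cost* of a run is the number of instructions executed. The *memory* is at most $M$ if, at every point of every path, at most $M$ earlier values are used afterwards. A randomized algorithm is a tree drawn independently of its input.

Neither the size of the tree nor the work of choosing its constants is charged. The class includes least squares after any of the usual samplers, selection based on residuals, sketching, quantization and stochastic gradient methods.

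A *real-time procedure* chooses an algorithm just before $x_t$ arrives and runs it on $x_t$. The choice is free of charge. It may depend measurably on $(B,\Sigma,\Omega)$, on everything observed before $x_t$, and on random numbers. Our lower bounds for real-time procedures also cover costs and criteria averaged over time, because a random time index is a form of randomization.

The upper bounds all use one family of samplers. Let $x_{[h]}$ consist of the first $h$ coordinates of $x$, and let $\Sigma_{[h]}$ be their covariance matrix. *Partial LSS* with rate $q\in(0,1]$ is
$$
s_h(x)=1\{x_{[h]}'\Sigma_{[h]}^{-1}x_{[h]}>r\},\qquad Es_h(x_t)=q.
$$
Its cost is $O(h^2)$, and $h=p$ gives ordinary LSS. For a selection indicator $s$, write $\Gamma(s)=E[s\,x_tx_t']$.

**Lemma 3.2.** *If $\log(4/q)\le h\le p$, then $\Gamma(s_h)\succeq\Lambda(q)\Sigma/12$.*

### 3.2 D-Optimality

Suppose that a real-time procedure outputs $s\in\{0,1\}$ with $Es=q$. Bernoulli sampling at this rate has $\Gamma=q\Sigma$. The gain of $s$ under the D-criterion is therefore
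$$
\mathcal G(s)=\log\det\Gamma(s)-\log\det(q\Sigma).
$$

**Theorem 3.3 (Selection).** *Let $R\equiv1$ and $q\in(0,1)$. Let $c\ge a_0$, where $a_0\ge2$ is an absolute constant.*

*(a) There is an independent stream on which every real-time sampler with rate $q$ and expected cost at most $c$ satisfies*
$$
\mathcal G(s)\le10\,q^{-1/2}\min(c,p^2)^{1/4}.
$$

*(b) On every stream, partial LSS with a suitable $h\asymp\min(\sqrt c,p)$ has cost at most $c$ and satisfies*
$$
\mathcal G(s_h)\ge a(q)\min(c,p^2)^{1/4},
$$
*where $a(q)>0$ depends only on $q$.*

Ordinary LSS has a gain of order $\sqrt p$. Any fixed fraction of that gain thus requires order $p^2$ operations per time point, which is the cost of a recursive least squares update. The total cost reported in Section 4.1 of Xie, Bai and Ma (2023) leaves out the evaluation of the score at every step. Theorem 3.3 shows that no implementation can remove this term for all $\Sigma$.

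### 3.3 Real-Time Forecasting

For $B\ne0$, the share of predictable variance explained by a forecast $\hat y_t$ is
$$
\rho=1-\frac{E\|\Omega^{-1/2}(\hat y_t-B'x_t)\|^2}{E\|\Omega^{-1/2}B'x_t\|^2}.
$$
The conditional mean has $\rho=1$, and the zero forecast has $\rho=0$.

**Theorem 3.4 (Forecasting).**

*(a) There is an independent stream on which, for every $c\ge1$, every real-time forecaster with expected cost at most $c$ satisfies*
$$
\rho\le133\,\Lambda\big(c/(pK)\big).
$$

*(b) There are absolute constants $a_1,a_2>0$ with the following property. If $c\ge a_1\log^2(2p)$, then on every stream the forecast $s_h(x_t)B'x_t$, with suitable $h$ and $q$, has expected cost at most $c$ and satisfies*
$$
\rho\ge a_2\,\Lambda\big(c/(pK)\big).
$$

In (a), a single stream defeats all forecasters at all times, even though they know its parameters. On the Gaussian version of this stream, explaining one percent of the predictable variance costs the same, up to a constant, as explaining all of it.

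### 3.4 Estimation

Now $B$ is unknown, and the input is $(x_t,y_t)_{t\le n}$. The algorithm may still depend on $\Sigma$ and $\Omega$. We measure the error by the standardized excess prediction risk
$$
L=\operatorname{tr}\{\Omega^{-1}(\hat B-B)'\Sigma(\hat B-B)\}.
$$
For least squares on the whole stream, $nL$ is of order $pK$.

Let $\omega(\alpha,\beta,\gamma)$ be the exponent of multiplying an $N^\alpha\times N^\beta$ matrix by an $N^\beta\times N^\gamma$ matrix. Put $\tau(b)=\omega(1,b,1)$ and $\omega=\tau(1)$.

**Theorem 3.5 (Estimation).** *Let $b\ge1$ and $k=\min(\lfloor p/2\rfloor,K)$.*

*(a) Suppose that $k\ge17$. Given $n$, $c$ and $M$, put*
$$
\bar q=\Big(\frac{44c}{k^{\tau(b)}}+\frac1n\Big)\Big(k^b\log(ek)+\frac{2M}{k}\Big).
$$
*There are $\Sigma$ and $\Omega$ with the following property. Every randomized algorithm with cost at most $cn$ and memory at most $M$ satisfies*
$$
\operatorname{pr}\{nL\le2^{-15}k^2/\Lambda(\bar q)\}<2/3
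$$
*on the independent stream with these covariance matrices, for some $B$.*

*(b) Suppose that $p=O(K)$, and fix $\eta>0$. Let $q\in(0,1]$ and $h=\lceil\log(4/q)\rceil\le p$. For large $n$, Algorithm 1 runs with memory $O(K^{1+b})$ and cost $O\{n(h^2+qK^{\tau(b)-b+\eta})\}$. On every stream,*
$$
\liminf_{n\to\infty}\operatorname{pr}\{nL\le48\,pK/\Lambda(q)\}\ge3/4.
$$

**Algorithm 1 (Partial LSS with blocked updates).**

1. At time $t$, evaluate $s_h(x_t)$.
2. If it equals one and fewer than $2qn$ pairs have been kept, place $(x_t,y_t)$ in a buffer of $O(K^b)$ pairs.
3. When the buffer is full or the stream ends, add its contribution to $\sum x_tx_t'$ and $\sum x_ty_t'$ by fast matrix multiplication, and empty it.
4. Return the least squares estimate, or zero if the Gram matrix is singular.

To compare the two parts, let $c$ be a positive power of $K$, let $M$ be a sufficiently large multiple of $K^{1+b}$, and let $n$ be large. The best efficiency relative to full least squares is then $\Lambda(c/K^{\tau(b)-b})$, up to a factor $O(K^\eta)$. This conclusion holds whatever the true value of $\tau(b)$ is.

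If memory is proportional to the number of parameters, the optimal sampling rate is about $\min(1,c/K^{\omega-1})$. For Gaussian covariates, Bernoulli sampling at that rate is already optimal in the exponent. For Student covariates, LSS improves on it by a polynomial factor, and no algorithm improves on LSS in the exponent.

Since $\omega\le9/4$ (OpenAI, 2026), fully efficient estimation costs at most $K^{5/4+o(1)}$ per time point. Real-time forecasting costs order $K^2$. Using the model in real time is therefore provably more expensive than learning it.

## 4. Reduction to Linear Designs

### 4.1 The Reduction

**Definition 4.1.** A *linear design* on $\mathbb R^N$ is a measurable map that assigns an affine subspace $\mathfrak F(w)\ni w$ to almost every $w$, with the following property. For every non-degenerate centered normal vector $w$, its law given $\mathfrak F(w)$ is the normal law conditioned on that subspace, as if the subspace had been fixed in advance. The *size* $d$ of the design at $w$ is the codimension of $\mathfrak F(w)$.

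A linear design thus reveals $d$ linear functionals of the data, and their choice carries no further information. If $w$ is standard normal, its conditional law is $N(\mu,\Pi)$. Here $\Pi$ is the orthogonal projector onto the direction of $\mathfrak F(w)$, and $\mu=(I-\Pi)w$.

Consider an input $(U,V)$ of factor form
$$
V=UC+\varepsilon W,\qquad U\in\mathbb R^{n\times m},\quad C\in\mathbb R^{m\times l},\quad W\in\mathbb R^{n\times l}.\tag{1}
$$
We place the useful information in the small component $W$.

**Theorem 4.2.** *Fix $n,m,l$, the number of outputs and a finite bound on the cost. Consider either of two settings:*

- *(i) $n=1$.*
- *(ii) $l=2k$, $m\ge k\ge7$ and $b\ge1$, and the algorithms have memory at most $M$.*

*There is a sequence $(C_j,\varepsilon_j)$, with $\varepsilon_j>0$, that has the following property. Let $\mathcal A_j$ be any deterministic algorithms within these limits, and run $\mathcal A_j$ on $(U,UC_j+\varepsilon_jW)$. Along a subsequence, the trees differ only in their constants. Along it, for almost every $(U,W)$, the path taken is eventually constant and each output converges in $[-\infty,\infty]$.*

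*The limiting path and outputs are functions of $(U,\mathfrak F_U(W))$, where $\mathfrak F_U$ is a linear design for almost every $U$. On a path of cost $T$, its size satisfies*
$$
d\le22T/m\quad\text{in setting (i)},\tag{2}
$$
$$
d\le\big(1+44Tk^{-\tau(b)}\big)\big(2k^{1+b}\log(ek)+4M\big)\quad\text{in setting (ii)}.\tag{3}
$$

To see any part of $W$, an algorithm must cancel the corresponding part of $UC$, and this takes multiplications. There are two difficulties. The algorithm may extract nonlinear functions of $W$ of very high degree, and its constants may be tailored to $C$.

We handle the first by adjoining a gradient to the computed polynomials. The level sets then become affine, and we show that conditioning on them introduces no Jacobian factor. We handle the second by showing that tailored constants cannot make the normalized computation vary quickly with $C$, except on a small set.

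### 4.2 Scope of the Lower Bounds

The lower bounds are worst-case over the model. The hard covariance matrices are nearly singular, and we obtain no explicit bound on their condition numbers.

Some ill-conditioning is unavoidable in a computational model this generous. A tree can round each input to $\beta$ binary digits with $O(\beta)$ instructions, and then look up any function of the rounded data.

For a procedure whose cost and performance do not depend on the parameters, the bounds apply to well-conditioned streams too. Least squares after LSS on an independent stream is one example.

## 5. Conclusion

We have determined how much statistical performance a computing budget can guarantee in selection, forecasting and estimation for a streaming linear system. In all three tasks it suffices, up to the stated factors, to threshold a leverage score computed from a subset of the coordinates. This extends the optimality of LSS from a family of samplers to all arithmetic algorithms.

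Two questions remain open. One is whether the bounds persist for well-conditioned streams when program size is restricted. The other is whether exact square roots or transcendental functions, which our model excludes, change the trade-off.

## Supplementary Material: Proofs

### S.1 Polynomials Define Linear Designs

For a tuple $\phi=(\phi_1,\dots,\phi_r)$ of real polynomials in $(U,W)$ and for $\lambda\in\mathbb R^r$, define
$$
F_\lambda(\phi;U,W)=\Big(\phi_1,\dots,\phi_r,\ \nabla_W\sum_i\lambda_i\phi_i\Big),\qquad
d(\phi)=\max_{\lambda,U,W}\operatorname{rank}\partial_WF_\lambda .
$$
The map $F_\lambda$ is linear in $\phi$. The condition $d(\phi)\le D$ says that certain minors vanish identically. For bounded degrees it is therefore a closed algebraic condition on the coefficients.

**Lemma S.1.** *For almost every $U$ there is a linear design $\mathfrak F_U$ of size at most $d(\phi)$, measurable jointly in $(U,W)$, on whose subspaces every $\phi_i(U,\cdot)$ is constant.*

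Step 1 below is classical (Hartman and Nirenberg, 1959). Step 2 adapts the nilpotency of quasi-translations (see de Bondt, 2006).

*Proof.* **Step 1: affine fibers.** Let $f$ be a polynomial whose Hessian has constant rank near a point. Locally, the image of $\nabla f$ is a manifold, and the fibers of $\nabla f$ are manifolds with tangent spaces $\ker\nabla^2f$.

Along a local fiber, the range of $\nabla^2f$ is the tangent space of the image at one fixed point. By symmetry of the Hessian, its kernel is therefore constant along the fiber. The fiber is thus an open piece of an affine subspace. Being polynomial, $\nabla f$ is constant on that whole subspace.

Apply this to $f(w,\lambda)=\sum_i\lambda_i\phi_i(U,w)$, whose gradient in $(w,\lambda)$ is $F_\lambda$ up to ordering. Fix a $\lambda$ at which the Hessian attains its overall maximal rank for some, and hence almost every, $(U,w)$. Fix a typical $U$ and write $F(w)=F_\lambda(\phi;U,w)$.

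If $v\in\ker dF(w)$, then $(v,0)\in\ker\nabla^2f$. Hence $F$ is constant on
$$
\mathfrak F(w)=w+\ker dF(w)
$$
for almost every $w$.

Let $\mathcal O$ be the open set of full measure on which $dF$ has maximal rank. The orthogonal projector $\Pi(w)$ onto $\ker dF(w)$ is smooth on $\mathcal O$. By continuity, $F$ is constant on $\mathfrak F(w)$ for every $w\in\mathcal O$.

This property survives invertible linear changes of $w$, and it is all that the next two steps use. It therefore suffices to verify Definition 4.1 for the standard normal law.

**Step 2: translation along fibers preserves volume.** Fix a vector $z$ and put $v(w)=\Pi(w)z$. Differentiating $F(w+s\,v(w))=F(w)$ in $w$ gives
$$
dF(w+s\,v(w))\,(I+s\,dv(w))=dF(w).\tag{4}
$$
For real $s$, this shows that $dF$ has maximal rank on all of $\mathfrak F(w)$. Its kernel there contains $\ker dF(w)$, and so equals it. Thus $\mathfrak F(w)\subset\mathcal O$, and $\Pi$ is constant on $\mathfrak F(w)$. Consequently, $dv(w)$ vanishes on $\ker dF(w)$.

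Both sides of (4) are polynomial in $s$, so (4) holds for complex $s$. Suppose that $dv(w)\zeta=\kappa\zeta$ for a complex vector $\zeta\ne0$ and some $\kappa\ne0$. Taking $s=-1/\kappa$ gives $dF(w)\zeta=0$. Then $dv(w)\zeta=0$, a contradiction.

So $dv(w)$ is nilpotent, and $\det(I+dv(w))=1$. The map $w\mapsto w+v(w)$ is therefore a volume-preserving bijection of $\mathcal O$, with inverse $w\mapsto w-v(w)$.

**Step 3: the conditional law.** By Step 2 and Fubini's theorem, the maps
$$
\Theta_1(w,z)=(w,\ z-\Pi(w)w),\qquad\Theta_2(w,z)=(w+\Pi(w)z,\ z)
$$
are volume-preserving bijections of $\mathcal O\times\mathbb R^N$. The composition $\Theta_1\Theta_2\Theta_1$ sends $(\Pi w,\Pi z)$ to $(\Pi z,-\Pi w)$ and fixes the orthogonal components. It preserves the Euclidean norm, and hence the standard normal law.

Let $w,z$ be independent and standard normal. Then $w^*=(I-\Pi(w))w+\Pi(w)z$ is standard normal, and $\mathfrak F(w^*)=\mathfrak F(w)$. Given this subspace, $w^*$ has law $N(\mu,\Pi)$, as required. ∎

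### S.2 Partial Matrix Products

The *rank* of a finite family of bilinear forms is the least number of products of two linear forms whose span contains the family. Its *border rank* is the least $r$ for which it is a limit of families of rank at most $r$. Linear substitutions, linear recombinations and limits do not increase border rank.

We use two standard facts.

- The function $\omega(\cdot,\cdot,\cdot)$ is symmetric, non-decreasing and convex (Lotti and Romani, 1983). It can be defined through rank, and it is the same over $\mathbb R$ and $\mathbb C$.
- The product of an $m_1\times m_2$ and an $m_2\times m_3$ matrix has border rank at least $k^{\omega(\log_km_1,\log_km_2,\log_km_3)}$, for any $k>1$. This is the theorem of Bini (1980), combined with Alder's theorem that limits define the usual border rank (Bürgisser, Clausen and Shokrollahi, 1997, Chapters 15 and 20).

For a subspace $\mathcal W\subset\mathbb R^{n\times l}$, let $\underline r(\mathcal W)$ be the border rank of the forms
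$$
(G,H)\mapsto\langle Z,GH\rangle,\qquad G\in\mathbb R^{n\times m},\quad H\in\mathbb R^{m\times l},
$$
as $Z$ ranges over a basis of $\mathcal W$. Part (ii) of the next lemma is in the spirit of the partial matrix multiplication of Schönhage (1981).

**Lemma S.2.** *In setting (i), $\underline r(\mathcal W)\ge m\dim\mathcal W$. In setting (ii), if $\dim\mathcal W\ge2k^{1+b}\log(ek)$, then $\underline r(\mathcal W)\ge k^{\tau(b)}$.*

*Proof.* Write $d=\dim\mathcal W$. In setting (i), the family defines the linear map $H\mapsto(HZ_1',\dots,HZ_d')$, which has rank $md$. The rank of this associated map is at most the rank of the family and is lower semicontinuous. This proves the first claim.

In setting (ii), consider the matrices in $\mathcal W$ whose columns after the $i$th vanish. Let $E_i\subset\mathbb R^n$ be the space of their $i$th columns, and let $d_i=\dim E_i$. Then $\sum_{i\le2k}d_i=d$. Choose a basis of $\mathcal W$ that contains, for each $i$, $d_i$ such matrices whose $i$th columns span $E_i$.

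Replace column $H_i$ by $\theta^iH_i$, divide the forms at level $i$ by $\theta^i$, and let $\theta\to\infty$. The limiting family spans all forms $e'GH_i$ with $e\in E_i$.

Reorder the columns so that $d_1\ge d_2\ge\cdots$. Since $\sum_{i\le k}d_i\ge d/2$ and $\sum_{i\le k}1/i\le\log(ek)$, some $j\le k$ satisfies $jd_j\ge k^{1+b}$.

A generic $J\in\mathbb R^{n\times d_j}$ has $J'E_i=\mathbb R^{d_j}$ for all $i\le j$. Substituting $G=JG_0$ yields every entry of $G_0(H_1,\dots,H_j)$. With $\beta=\log_kj\in[0,1]$ and $m\ge k$, we obtain
$$
\underline r(\mathcal W)\ge k^{\omega(1+b-\beta,\,1,\,\beta)}.
$$
The point $(b,1,1)$ is a convex combination of $(1+b-\beta,1,\beta)$ and $(\beta,1,1+b-\beta)$. By symmetry and convexity, the exponent is at least $\tau(b)$. ∎

### S.3 Proof of Theorem 4.2

Regard the constants of a tree as parameters $\theta$. There are then finitely many trees and finitely many paths to consider.

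Fix a path of cost $T$. Represent each value by a numerator and a denominator, using the usual rules for fractions without cancellation. Each instruction needs at most three multiplications. This gives polynomials $f_1,\dots,f_r$ in $(U,V,\theta)$, with $r\le2T$. For almost every input that follows the path, these fractions are the actual values.

Define
$$
\phi_i(U,W)=\nu_i\,f_i(U,UC+\varepsilon W,\theta).
$$
Here $\nu_i>0$ normalizes the coefficient vector in $(U,W)$ to unit length. If this polynomial vanishes identically, set $\nu_i=0$. The tuple $\phi=\phi(\theta,C,\varepsilon)$ lies in a compact set of tuples of bounded degree.

Let $D$ be the right side of (2) or (3). Let $\mathcal K$ be the closed subset of tuples with $d(\phi)\le D$.

**Lemma S.3.** *For each $\delta>0$, the measure of*
$$
\mathcal B_\varepsilon=\{C\in[0,1]^{m\times l}:\ \operatorname{dist}(\phi(\theta,C,\varepsilon),\mathcal K)\ge\delta\text{ for some }\theta\}
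$$
*tends to zero as $\varepsilon\downarrow0$.*

The proof uses the reverse differentiation of Baur and Strassen (1983). It also divides the path into segments, in the manner of Hong and Kung (1981).

*Proof.* Suppose that the measure stays bounded away from zero along a sequence $\varepsilon\downarrow0$.

**Step 1: a point where the dependence on $C$ is mild.** We use three standard properties of semialgebraic sets (van den Dries, 1998, Chapters 3, 6 and 7):

- A witness to a semialgebraic condition can be chosen semialgebraically.
- A semialgebraic function is continuously differentiable off a set of lower dimension.
- In a semialgebraic family of functions of one variable, the number of intervals of continuity and monotonicity is uniformly bounded.

Choose a witness $\theta(C,\varepsilon)$ for $C\in\mathcal B_\varepsilon$, semialgebraic jointly in $(C,\varepsilon)$. Write $\phi(C)$ for the resulting tuple, extended by zero outside $\mathcal B_\varepsilon$.

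Its coefficients lie in $[-1,1]$. By the third property, their total variation along any line parallel to a coordinate axis of $C$ is bounded, uniformly in the line and in $\varepsilon$. Hence $\int\|\partial_C\phi\|\,dC$ is bounded uniformly in $\varepsilon$.

We can therefore choose interior points $C_\varepsilon\in\mathcal B_\varepsilon$, near which $\theta$ and the $\nu_i$ are continuously differentiable, with $\|\partial_C\phi(C_\varepsilon)\|=O(1)$. Along a subsequence, $\phi(C_\varepsilon)\to\phi^*\notin\mathcal K$. We reach a contradiction by proving that $d(\phi^*)\le D$.

**Step 2: a matrix product appears.** Fix any $(\lambda,U,W)$. Let
$$
\Psi(U,V,C)=\Big(\nu_1f_1,\dots,\nu_rf_r,\ \varepsilon\nabla_V\sum_i\lambda_i\nu_if_i\Big),
$$
with $\theta$ and $\nu_i$ evaluated at $C$. Then $\Psi(U,UC+\varepsilon W,C)=F_\lambda(\phi(C);U,W)$. For $C=C_\varepsilon$ and small $G,H$, it follows that
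$$
\Psi(U+G,\ UC+GC+UH+\varepsilon W,\ C+H)=F_\lambda\big(\phi(C+H);\ U+G,\ W-GH/\varepsilon\big).\tag{5}
$$
Take the mixed derivative in $(G,H)$ at zero. On the right it equals
$$
\partial_UF_\lambda(\partial_C\phi[H];U,W)[G]-\varepsilon^{-1}\partial_WF_\lambda(\phi(C);U,W)[GH].
$$
The first term is bounded, by Step 1. After multiplication by $-\varepsilon$, the mixed derivative of each component of (5) therefore converges to $\langle Z,GH\rangle$. Here $Z$ is the $W$-gradient of the corresponding component of $F_\lambda(\phi^*;U,W)$.

**Step 3: counting products.** Consider a segment of at most $t$ consecutive instructions. Assign to it the components $\nu_if_i$ for the values it creates, and the gradient components for the entries of $V$ it reads. When the path is partitioned into segments, every component that is not identically zero is assigned exactly once.

The gradient is computed by the chain rule in reverse order. The derivative of $\sum_i\lambda_i\nu_if_i$ with respect to a node is that node's own coefficient in the sum, plus one contribution from each later operation that uses it. Each forward product thus causes two products in the reverse pass.

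The segment needs at most $3t$ forward products, $6t$ reverse products and $2t$ multiplications by the $\nu_i$. It also needs at most $4M$ quantities from outside. These are $2M$ earlier numerators and denominators, and $2M$ accumulated derivative contributions from later segments. A segment that is the whole path needs no outside quantities.

On the left of (5), the entries of the first two arguments are affine in $(G,H)$, while $\theta$ and $\nu_i$ depend only on $H$. All of these have zero mixed derivative. For a product,
$$
(fg)_{GH}=f\,g_{GH}+g\,f_{GH}+f_G\,g_H+g_G\,f_H.
$$
By induction, the mixed derivatives of the components assigned to the segment lie in the span of $22t$ rank-one forms and at most $4M$ further forms.

Suppose that the limiting gradients $Z$ of these components span a space of dimension $r_0>4M$. Choose $r_0$ components whose limiting gradients are independent. For each $\varepsilon$, the linear combinations whose mixed derivatives lie in the span of the rank-one forms make up a subspace of $\mathbb R^{r_0}$ of dimension at least $r_0-4M$.

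Choose $r_0-4M$ orthonormal vectors in this subspace, and pass to a subsequence along which they converge. By Step 2 we obtain a subspace $\mathcal W$ with
$$
\dim\mathcal W=r_0-4M,\qquad\underline r(\mathcal W)\le22t.\tag{6}
$$
For the whole path, (6) holds with zero in place of $4M$.

In setting (i), take the whole path. Lemma S.2 gives $\operatorname{rank}\partial_WF_\lambda\le22T/m$.

In setting (ii), take $t=\lceil k^{\tau(b)}/22\rceil-1$. Then $22t<k^{\tau(b)}$. Also $t\ge k^{\tau(b)}/44$, since $k^{\tau(b)}\ge49$. By Lemma S.2, each segment has $r_0\le2k^{1+b}\log(ek)+4M$. Summing over at most $1+T/t$ segments gives (3).

Since $(\lambda,U,W)$ was arbitrary, $d(\phi^*)\le D$ in both settings. ∎

We now finish the proof of Theorem 4.2. By Lemma S.3, we can choose $\varepsilon_j$ and $C_j$ so that $\operatorname{dist}(\phi(\theta,C_j,\varepsilon_j),\mathcal K)<1/j$ for every path and every $\theta$.

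Given the algorithms $\mathcal A_j$, pass to a subsequence on which the trees differ only in their constants and all normalized polynomials converge. Each path then has a limit $\phi^*$ with $d(\phi^*)\le D$. A polynomial with limit zero is eventually identically zero, because its norm is zero or one.

For almost every $(U,W)$, no non-zero limiting polynomial vanishes. All signs then stabilize, and so does the path.

Each output that is not identically zero is a ratio of two normalized polynomials, multiplied by a positive constant. Along a further subsequence these constants converge in $[0,\infty]$. The limiting outputs are then functions of the values $\phi^*(U,W)$.

For each leaf, consider the set where the non-zero limiting polynomials of its path do not vanish and the tested signs agree with the path. These sets are disjoint and cover almost all $(U,W)$.

On each set, use the design that Lemma S.1 gives for that path. A subspace of this design lies either inside the set or outside it, because $\phi^*$ is constant on the subspace. The combined map is therefore a linear design. It determines the leaf and the outputs, and it has the stated size. ∎

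### S.4 Proofs of Theorems 3.3(a) and 3.4(a)

Take $n=1$ in (1) and write the rows as vectors. Let $(u,w)=Rg$ with $g\sim N(0,I_p)$, $u\in\mathbb R^m$ and $w\in\mathbb R^l$, where $m+l=p$. Then $x=(u,\,C'u+\varepsilon w)$ has a law allowed in Section 2.

**Lemma S.4.** *Let $\zeta$ be a square-integrable vector function of $(u,w)$. Let $\psi$ be continuous, concave and non-decreasing. Suppose that*
$$
E\big\|E[\zeta\mid R,u,\mathfrak F_u(w)]\big\|^2\le\psi(Ed)
$$
*for every measurable family of linear designs. Then for each $\delta>0$ there is a pair $(C,\varepsilon)$ such that every randomized algorithm with input $x$, expected cost $c$ and output $\hat\zeta$ satisfies*
$$
E\|\zeta\|^2-E\|\hat\zeta-\zeta\|^2\le\psi(22c/m)+\delta.
$$

*Proof.* By concavity, it suffices to treat deterministic algorithms. Take $(C_j,\varepsilon_j)$ from Theorem 4.2(i) with cost bound $ml$. Suppose that for every $j$ some algorithm violates the inequality.

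Stop each algorithm after $ml$ instructions, with arbitrary output on the stopped paths. Pass to a subsequence as in the theorem on which the same paths are stopped. The expected truncated costs converge to the expected cost $c^*$ of the limiting path.

On the stopped paths, refine the limiting design so that it reveals $w$ completely. There $d=l=T/m$, so (2) still holds and $Ed\le22c^*/m$.

Apply Fatou's lemma on the completed paths. The conditional mean minimizes squared error there, and it has zero error on the stopped paths. Hence
$$
\liminf_jE\|\hat\zeta_j-\zeta\|^2\ge E\big\|\zeta-E[\zeta\mid R,u,\mathfrak F_u(w)]\big\|^2\ge E\|\zeta\|^2-\psi(22c^*/m).
$$
Truncation only lowers the cost, and $\psi$ is continuous and non-decreasing. This contradicts the assumed violations. ∎

On an independent stream, the algorithm chosen by a real-time procedure is independent of $x_t$. Lemma S.4 therefore applies to it.

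*Proof of Theorem 3.3(a).* Put $\zeta=x'\Sigma^{-1}x-p$, which has mean zero and variance $2p$. The inequality $\log\det A\le\operatorname{tr}(A-I)$ gives
$$
\mathcal G(s)\le E[s\zeta]/q\le\sqrt{2p/q}.
$$
Let $m=\lceil\sqrt c\rceil\le2\sqrt c$. If $m\ge p$, this already proves the claim.

Otherwise use the construction above, in which $\zeta=\|u\|^2+\|w\|^2-p$. Given $u$ and the design, $\|w\|^2$ is $\|\mu\|^2$ plus a $\chi^2_{l-d}$ variable. The conditional mean of $\zeta$ thus has second moment $2p-2E(l-d)=2(m+Ed)$.

Apply Lemma S.4 with $\psi(z)=2(m+z)$ and $\delta=1$. Take the output $\hat\zeta=sE[s\zeta]/q$, which costs two more instructions than $s$. We obtain
$$
(E[s\zeta])^2/q\le2\{m+22(c+2)/m\}+1\le93\sqrt c.
$$
Hence $\mathcal G(s)\le10q^{-1/2}c^{1/4}$. ∎

*Proof of Theorem 3.4(a).* Take $l=\min(\lfloor p/2\rfloor,K)$ and $m=p-l$, so that $ml\ge pK/6$. Let $\Omega=I$, and choose $B$ so that $B'x=(w,0)$. Put $\zeta=w$, so that $E\|\zeta\|^2=l$.

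Given $R$, $u$ and the design, the covariance matrix of $w$ has trace $R^2(l-d)$. Therefore
$$
E\big\|E[w\mid R,u,\mathfrak F_u(w)]\big\|^2=E[R^2d]\le l\,\Lambda(Ed/l).
$$
Lemma S.4 with $\delta=l/(pK)$ now gives, for every $c\ge1$,
$$
\rho\le\Lambda\Big(\frac{132c}{pK}\Big)+\frac1{pK}\le133\,\Lambda\Big(\frac c{pK}\Big).\qquad\blacksquare
$$

### S.5 Proof of Theorem 3.5(a)

**The stream.** Let $m=p-k$ and $l=2k$, and write $C=(C^{(1)},C^{(2)})$ in two blocks of $k$ columns. Let $R_t$ be i.i.d. copies of $R$. Let $g_t^0\in\mathbb R^m$ and $g_t,z_t\in\mathbb R^k$ be standard normal, with all these variables independent. For a $k\times k$ matrix $A$, put
$$
u_t=R_tg_t^0,\qquad w_t=(R_tg_t,\ R_tA'g_t+z_t),\qquad v_t=C'u_t+\varepsilon w_t.
$$
The covariate $x_t$ consists of $u_t$ and the first half of $v_t$. The first $k$ responses are the second half of $v_t$. Any remaining responses are independent standard normal noise, which we absorb into the randomization of the algorithm.

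This is an independent stream, with
$$
\Sigma=JJ',\qquad J=\begin{pmatrix}I&0\\C^{(1)\prime}&\varepsilon I\end{pmatrix},\qquad
\Omega=\operatorname{diag}(\varepsilon^2I_k,I),\qquad
B=\begin{pmatrix}C^{(2)}-C^{(1)}A&0\\A&0\end{pmatrix}.
$$
Neither $\Sigma$ nor $\Omega$ depends on $A$. Let $\hat A$ be the block of $\hat B$ that corresponds to $A$. The last $k$ rows of $J'$ are $(0,\varepsilon I)$, so $L\ge\|\hat A-A\|^2$.

Give $A$ independent $N(0,\sigma^2)$ entries, where
$$
\mathcal I=2k^2n\Lambda(\bar q),\qquad\sigma=k/(13\sqrt{\mathcal I}).
$$
Call an estimate *successful* if $\|\hat A-A\|\le\sigma k/8$. We have $(\sigma k/8)^2\ge2^{-15}k^2/(n\Lambda(\bar q))$. It thus suffices to find $(C,\varepsilon)$ at which every deterministic algorithm succeeds with probability less than $2/3$ under this prior.

Suppose that no such pair exists. Apply Theorem 4.2(ii) to algorithms that succeed with probability at least $2/3$ at $(C_j,\varepsilon_j)$. By the reverse Fatou lemma, the limiting estimate also succeeds with probability at least $2/3$. It is a function of $U$ and of a linear design $\mathfrak F$. By (3), the size of this design is at most $2kn\bar q$.

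**The information in the design.** The score for $A$ is $S=\sum_tR_tg_tz_t'$. Condition on $(R_t)$, $U$ and $A$. Then $W$ is an invertible linear image of the standard normal vector $\xi=(g_t,z_t)_{t\le n}$. Given $\mathfrak F$ as well, $\xi\sim N(\mu,\Pi)$, and $P=I-\Pi$ has trace at most $2kn\bar q$.

Write $S_{ij}=\xi'Q_{ij}\xi/2$ with $Q_{ij}$ symmetric. Before conditioning on $\mathfrak F$, this variable has mean zero and variance $\operatorname{tr}(Q_{ij}^2)/2$. Its variance given $\mathfrak F$ is
$$
\|\Pi Q_{ij}\mu\|^2+\tfrac12\operatorname{tr}\{(\Pi Q_{ij})^2\}\ \ge\ \tfrac12\operatorname{tr}(Q_{ij}^2)-\operatorname{tr}(PQ_{ij}^2).
$$
The matrix $\sum_{i,j}Q_{ij}^2$ is block diagonal, with blocks $kR_t^2I_{2k}$.

Let $P_{tt}$ be the $t$th diagonal block of $P$, and put $s_t=\operatorname{tr}(P_{tt})/(2k)$. Then $s_t\in[0,1]$ and $\sum_ts_t\le n\bar q$, so the $s_t$ act as sampling probabilities. The variance decomposition and the concavity of $\Lambda$ give
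$$
E\big\|E[S\mid(R_t),U,A,\mathfrak F]\big\|^2\le2k^2\sum_tE[R_t^2s_t]\le\mathcal I.\tag{7}
$$

**The contradiction.** Let $\Xi=\hat A/\|\hat A\|$ for the limiting estimate, with $\Xi=0$ if $\hat A$ is zero or not finite. This is a bounded function of $(U,\mathfrak F)$. Gaussian integration by parts in $A$, followed by (7), gives
$$
E\langle\Xi,A\rangle=\sigma^2E\langle\Xi,S\rangle\le\sigma^2\sqrt{\mathcal I}=\sigma k/13.
$$
On success, $\langle\Xi,A\rangle\ge\|A\|-\sigma k/4$. On failure, $\langle\Xi,A\rangle\ge-\|A\|$. Also,
$$
E\big|\|A\|-\sigma k\big|\le\frac{E\big|\|A\|^2-\sigma^2k^2\big|}{\sigma k}\le\sqrt2\,\sigma.
$$
For $k\ge17$ it follows that
$$
E\langle\Xi,A\rangle\ge\sigma k\Big(\frac23\cdot\frac34-\frac13\Big)-\sqrt2\,\sigma\ge\frac{\sigma k}{12}.
$$
This contradicts the upper bound. ∎

### S.6 Proofs of the Upper Bounds

*Proof of Lemma 3.2.* Whiten $x$ by the lower triangular Cholesky factor of $\Sigma$. The partial score becomes $hR^2Z$, where $Z=\|g_{[h]}\|^2/h$. By symmetry, the whitened matrix $\Gamma(s_h)$ is diagonal. Its first $h$ entries equal $E[R^2Zs_h]$, and the others equal $\gamma=E[R^2s_h]$.

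Among all rules of rate $q$, thresholding $R^2Z$ maximizes $E[R^2Zs]$. Comparison with the best rule based on $R$ alone gives $E[R^2Zs_h]\ge\Lambda(q)$.

Since $h\ge\log(4/q)$,
$$
E[Z1\{Z>6\}]\le e^{-3h/2}E[Ze^{hZ/4}]=e^{-3h/2}\,2^{h/2+1}\le2e^{-h}\le q/2.
$$
Hence $\Lambda(q)\le6\gamma+q/2\le6\gamma+\Lambda(q)/2$, and so $\gamma\ge\Lambda(q)/12$. ∎

*Proof of Theorem 3.3(b).* The sampler costs at most $ah^2$ for an absolute constant $a$. Take $a_0\ge a$ and $h=\min(p,\lfloor\sqrt{c/a}\rfloor)$.

Let $h+\Delta_h$ be the mean of a $\chi^2_h$ variable given that it exceeds its upper $q$-quantile. The diagonal form above gives $\mathcal G(s_h)=h\log(1+\Delta_h/h)$.

Each $\Delta_h$ is positive. By the central limit theorem and uniform integrability, $\Delta_h/\sqrt h$ has a finite positive limit. Thus $\inf_h\mathcal G(s_h)/\sqrt h>0$. ∎

*Proof of Theorem 3.4(b).* For an absolute constant $a\ge1$, the expected cost is at most $a(h^2+qpK)$. If $c\ge2apK$, take $q=1$ and $h=1$, which gives $\rho=1$.

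Otherwise take $q=c/(2apK)$ and $h=\lceil\log(4/q)\rceil$. If $a_1$ is large enough, then $q\ge8/p^2$, $h\le p$ and $ah^2\le c/2$. By Lemma 3.2,
$$
\rho=\frac{\operatorname{tr}\{\Omega^{-1}B'\Gamma(s_h)B\}}{\operatorname{tr}\{\Omega^{-1}B'\Sigma B\}}\ge\frac{\Lambda(q)}{12}\ge\frac{\Lambda(c/(pK))}{24a}.\qquad\blacksquare
$$

*Proof of Theorem 3.5(b).* Choose a large fixed integer $N$ such that $N_b=\lfloor N^b\rfloor\ge N^{b-\eta/3}$, and such that the product of an $N\times N_b$ and an $N_b\times N$ matrix has rank $r\le N^{\tau(b)+\eta/3}$. Put $j=\lceil\log_N(p+K)\rceil$, and use a buffer of $N_b^j=O(K^b)$ pairs.

Apply this bilinear scheme recursively, depth first, to multiply the buffer by its transpose. Since $r\ge NN_b$, this takes $O(jr^j)$ instructions and memory $O((NN_b)^j)=O(K^{1+b})$. The cost per kept pair is
$$
O\{j(r/N_b)^j\}=O(K^{\tau(b)-b+\eta}).
$$
The last buffer and the final linear solve have a cost that does not grow with $n$. This proves the resource bounds.

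Write $\Gamma=\Gamma(s_h)$ and $S_n=\sum_{t\le n}s_h(x_t)x_te_t'$. By the ergodic theorem, the cap $2qn$ is inactive with probability tending to one, and $n^{-1}\sum_{t\le n}s_h(x_t)x_tx_t'\to\Gamma$ almost surely.

The terms of $S_n$ are square-integrable martingale differences, so $S_n=O_P(\sqrt n)$. Hence $nL=Y_n+o_P(1)$, where
$$
Y_n=n^{-1}\operatorname{tr}(\Omega^{-1}S_n'\Gamma^{-1}\Sigma\Gamma^{-1}S_n).
$$
By Lemma 3.2, $EY_n=K\operatorname{tr}(\Sigma\Gamma^{-1})\le12pK/\Lambda(q)$. Markov's inequality completes the proof. ∎
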